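# PRESCRIBING THE POINTS AT WHICH A COMPACT SET IS STRICTLY STAR SHAPED

Claude

*Autonomous unpublished manuscript*

We ask which sets occur as the *strict kernel* of a compact set, that is, as the set of all points at which it is strictly star shaped. In an infinite-dimensional Banach space, they are exactly the relatively compact coanalytic sets. In $\mathbb R^n$, $n\ge2$, the same answer holds under an accessibility condition, which is automatic inside a hyperplane and cannot be dropped in general. The compact subsets of $\mathbb R^n$, $n\ge 2$, with nonempty strict kernel form a $\mathbf\Sigma^1_2$-complete family with respect to Borel reductions. By contrast, closed connected plane sets have Borel strict kernels. As an application, the corresponding hypothesis in the theory of proper minima holds on a Borel set for problems with two criteria and compact image, but can hold on a non-Borel set for smooth problems with three.

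## 1. Preliminaries

All spaces are real, $Y$ is a Banach space, and $\mathbb R^n$ carries the Euclidean norm, with unit sphere $S^{n-1}$. A direction is a unit vector. For $y\in M\subset Y$, we write $C(M-y)$ for the closed cone generated by $M-y$. The Bouligand cone $T_B(M,y)$ consists of the vectors $v$ with $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(y+tv,M)=0$.

*Definition 1.1* (see [3, Definition 3.1]). Let $y\in M$.

(i) $M$ is strictly star shaped at $y$ if, for some $q\in(0,1)$, each $a\in M$ admits $\lambda\in(0,q]$ with $y+\lambda(a-y)\in M$.

(ii) For $0<p\le q<1$, $M$ is $(p,q)$-star shaped at $y$ if such a $\lambda$ can always be found in $[p,q]$.

The points satisfying (i) form the *strict kernel* $\operatorname{sk}M$. We say that $y$ *strictly sees* $a$ if
$$
y+\lambda(a-y)\in M\quad\text{for arbitrarily small }\lambda>0. \tag{1.1}
$$
Iterating (i) shows that $y\in\operatorname{sk}M$ exactly when $y$ strictly sees every point of $M$ (see [3, (3.6)]).

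*Definition 1.2.* A direction $d$ is *free* for $M$ at $y\in M$ if $y+(0,\varepsilon]d$ misses $M$ for some $\varepsilon>0$. The points having a free direction are called linearly accessible, and their set is denoted by $\operatorname{Acc}M$.

Thus, for $y\in M$,
$$
y\notin\operatorname{sk}M\iff\text{some direction $d$ is free at $y$ and $y+(0,\infty)d$ meets $M$.} \tag{1.2}
$$

We follow [4] for descriptive set theory. In Polish spaces, analytic sets are projections of Borel sets, and coanalytic sets are their complements. Projections of coanalytic sets are called $\mathbf\Sigma^1_2$, and their complements $\mathbf\Pi^1_2$. These classes are stable under Borel preimages. The Cantor space $2^{\mathbb N}$ contains an analytic set which is not Borel and a $\mathbf\Sigma^1_2$ set which is not $\mathbf\Pi^1_2$. A relatively compact subset of $Y$ is called coanalytic if it is so in its closure.

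THEOREM 1.3 (see [4]). *Every analytic subset of a nonempty compact metric space $K$ is the projection of a $G_\delta$ subset of $K\times2^{\mathbb N}$. Hence it has the form $\varphi(G)$, where $T$ is a Cantor space, $\varphi:T\to K$ is continuous, and $G$ is a $G_\delta$ subset of $T$.*

THEOREM 1.4 (Arsenin and Kunugui, see [4]). *Let $X_1,X_2$ be Polish spaces. If a Borel subset of $X_1\times X_2$ has a $\sigma$-compact section over every point of $X_1$, then its projection on $X_1$ is Borel.*

LEMMA 1.5. *Let $M_0\subset\mathbb R^n$ be a compact subset of the interior of a closed ball $B$, and let $M=M_0\cup\partial B$. Then*
$$
\operatorname{sk}M=M\setminus\operatorname{Acc}M=M_0\setminus\operatorname{Acc}M_0.
$$

*Proof.* At a point of $M_0$, the sets $M$ and $M_0$ have the same free directions, and every ray meets $\partial B$. At a point of $\partial B$, the inner normal is free and its ray meets $\partial B$ again. Now apply (1.2). $\square$

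## 2. The strict kernel

Durea [3] introduced strict star-shapedness because it gives $T_B(M,y)=C(M-y)$ without convexity. Applied to the sum of a set and the ordering cone, this makes the proper minima of Borwein and Benson coincide at $y$. It is natural to ask what the set of all points satisfying this hypothesis can be.

For ordinary star-shapedness the question is classical. The kernel is convex by Brunn's theorem [1], and Post [12] and Klee [5] studied which convex sets are kernels of nonconvex sets. We know of no corresponding study of $\operatorname{sk}M$. This section gives restrictions on $\operatorname{sk}M$, beginning with a comparison of three conditions from [3].

PROPOSITION 2.1. *Let $M$ be a nonempty closed subset of a separable Banach space.*

(i) *For fixed $p,q$, the points at which $M$ is $(p,q)$-star shaped form a closed set.*

(ii) *The points $y\in M$ with $T_B(M,y)=C(M-y)$ form a $G_\delta$ set.*

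(iii) *The set $\operatorname{sk}M$ is coanalytic.*

*Proof.* Assertion (i) follows from the compactness of $[p,q]$.

The set $T_B(M,y)$ is a closed cone contained in $C(M-y)$. So equality means that $a-y\in T_B(M,y)$ for all $a$ in a fixed countable dense subset of $M$. For given $a$ and $m$, the existence of $t\in(0,1/m)$ with $\operatorname{dist}(y+t(a-y),M)<t/m$ is an open condition on $y$. This proves (ii).

For given $l\ge m$, the existence of $\lambda\in[1/l,1/m]$ with $y+\lambda(a-y)\in M$ is a closed condition on $(y,a)$. Hence (1.1) defines a Borel subset of $M\times M$. The projection of its complement is $M\setminus\operatorname{sk}M$, which proves (iii). $\square$

In the plane, connectedness improves (iii). The next result may be compared with Mazurkiewicz's theorem [8] that the points of a closed plane set accessible by arcs form a Borel set. The counting of cut points in the proof is classical (see [14]).

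THEOREM 2.2. *If $M\subset\mathbb R^2$ is closed and connected, then $\operatorname{sk}M$ is Borel.*

*Proof.* Call $x\in M$ exceptional if $M\setminus\{x\}$ has three disjoint, nonempty, relatively clopen subsets $M_1,M_2,M_3$. To such a point assign a triple $a_i\in M_i$ taken from a fixed countable dense subset of $M$.

The triple determines $x$. Indeed, each $M_i\cup\{x\}$ is connected because $M$ is. A point $x'\ne x$ lies outside two of the three sets, say $M_1$ and $M_2$. Then $M_1\cup M_2\cup\{x\}$ is a connected subset of $M\setminus\{x'\}$ containing $a_1$ and $a_2$, so $x'$ cannot have the same triple. There are therefore only countably many exceptional points.

For a closed disc $B$ which misses $M$ and has rational center and radius, put
$$
\begin{aligned}
V_B&=\{(x,b)\in M\times B\mid (x,b]\cap M=\varnothing\},\\
H_B&=\{(x,b)\in M\times B\mid x+t(b-x)\in M\text{ for some }t\ge1\}.
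\end{aligned}
$$
The first set is $G_\delta$ and the second is $F_\sigma$. By (1.2), $M\setminus\operatorname{sk}M$ is the union of the projections of the sets $V_B\cap H_B$. By Theorem 1.4, it suffices to show that the section $V_B(x)$ is $\sigma$-compact when $x$ is not exceptional.

The directions from $x$ to $B$ form a closed arc of length less than $\pi$. Since $B$ is convex and misses $M$, membership of $b$ in $V_B(x)$ depends only on the direction of $b-x$. Let $J$ be the set of directions belonging to $V_B(x)$. If $J$ has at most three components, then $V_B(x)$ is $\sigma$-compact.

Otherwise, the arc contains directions
$$
d_1<e_1<d_2<e_2<d_3<e_3<d_4,\qquad d_i\in J,\quad e_i\notin J.
$$
Take $b_i\in B$ in direction $d_i$ from $x$. The three triangles $\Delta_i=\operatorname{conv}\{x,b_i,b_{i+1}\}$ have disjoint interiors, and their boundaries meet $M$ only at $x$. The open ray in direction $e_i$ meets $M$ before reaching $[b_i,b_{i+1}]\subset B$. Hence the sets $M\cap\operatorname{int}\Delta_i$ are nonempty and clopen in $M\setminus\{x\}$, and $x$ is exceptional. $\square$

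## 3. Sets with a prescribed strict kernel

The closest earlier work concerns accessibility and goes back to Urysohn [13] and Nikodym [9] (see also the introduction of [11]). In particular, Nikodym [10] constructed a closed plane set whose linearly accessible points form a non-Borel set. With Lemma 1.5, this already yields a non-Borel strict kernel. Our aim is stronger: the set is given in advance and has to be obtained exactly.

We start in infinite dimensions, where the answer is complete. The proof adapts the classical device, used in the three-dimensional examples on accessibility, of storing a witness for membership in an analytic set in a spare coordinate.

THEOREM 3.1. *Let $Y$ be an infinite-dimensional Banach space. A set $N\subset Y$ is the strict kernel of a nonempty compact set if and only if it is relatively compact and coanalytic.*

*Proof.* Necessity follows from Proposition 2.1, applied in the closed span of the compact set.

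Conversely, let $K$ be the closed convex hull of $N\cup\{0\}$, which is compact. The span of a compact set is $\sigma$-compact, so it differs from $Y$ by Baire's theorem. We can thus choose $e_1\notin\operatorname{span}K$ and $e_2\notin\operatorname{span}(K\cup\{e_1\})$.

Write $K\setminus N=\varphi(G)$ as in Theorem 1.3, with $T\subset[0,1]$, and write $T\setminus G$ as an increasing union of compact sets $R_k$. Let $\Gamma=\{(\varphi(\tau),\tau)\mid\tau\in T\}$. Put $Z_1=K\times[0,1]$ and, for $k\ge2$,
$$
Z_k=\{(x,\theta)\in Z_1\mid \operatorname{dist}((x,\theta),\Gamma)\ge1/k\ \text{ or }\ \theta\in R_k\}.
$$
With $v(\theta)=\theta e_1+e_2$, define the compact set
$$
M=K\cup\{x+k^{-1}v(\theta)\mid k\ge1,\ (x,\theta)\in Z_k\}.
$$
Note that a vector $x+tv(\theta)$ with $x\in K$ and $t>0$ determines $x$, $t$, and $\theta$.

On $M$ the coefficient of $e_2$ takes only the values $0$ and $1/k$, so no point of $M\setminus K$ strictly sees $0$. If $x\in K\setminus N$, then $x=\varphi(\tau)$ with $\tau\in G$. The segment from $x$ to $x+v(\tau)\in M$ meets $M$ only at its ends, so $x\notin\operatorname{sk}M$.

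Finally, let $x\in N$. By convexity, $x$ strictly sees all of $K$. Consider $a=x'+m^{-1}v(\theta)\in M$. For $k>m$,
$$
x+\tfrac mk(a-x)=x_k+k^{-1}v(\theta),\qquad x_k\in K,\quad x_k\to x.
$$
Either $(x,\theta)\notin\Gamma$, or $\theta\in T$ and $\varphi(\theta)=x\in N$, in which case $\theta\notin G$. In both cases $(x_k,\theta)\in Z_k$ for all large $k$. So $x$ strictly sees $a$. $\square$

In $\mathbb R^n$ there may be no spare coordinates, and in the plane the segments carrying different witnesses will in general cross. We use the following condition.

*Definition 3.2.* Let $P\subset\mathbb R^n$ be compact. A nonempty compact set $D\subset P$ is *densely accessible in $P$* if there are $\varepsilon>0$ and a nonempty open set $O\subset S^{n-1}$ such that, for every $x\in D$, the set
$$
\{d\in O\mid (x+(0,\varepsilon]d)\cap P=\varnothing\}
$$
is dense in $O$.

Let $n\ge2$, and let $D_1,D_2,\dots$ be a nonempty finite or infinite sequence of such sets, with data $\varepsilon_j,O_j$. After shrinking these data, we may assume that $\varepsilon_j\le2^{-j}$ and that no vector of $O_j$ has a zero coordinate. Let $T$ be the topological sum of Cantor spaces $T_j$, and let $\varphi:T\to P$ be continuous with $\varphi(T_j)\subset D_j$.

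For a continuous map $u:T\to S^{n-1}$ with $u(T_j)\subset O_j$, put
$$
\sigma_\tau=\varphi(\tau)+(0,\varepsilon_j]\,u(\tau),\qquad\tau\in T_j.
$$
A *rational hyperplane* is one on which some coordinate has a fixed rational value. If $H$ is such a hyperplane and $\varphi(\tau)\notin H$, let $z(\tau,H)$ be the unique point of $H$ on the line $\varphi(\tau)+\mathbb Ru(\tau)$.

We choose $u$ by a category argument, in the spirit of Körner's construction of Besicovitch sets [6].

LEMMA 3.3. *The map $u$ can be chosen so that the following hold whenever the points involved are defined:*

(i) *$\sigma_\tau\cap P=\varnothing$ for every $\tau$;*

(ii) *$z(\tau_1,H_1)$, $z(\tau_2,H_2)$, $z(\tau_3,H_3)$ are affinely independent if the $\tau_i$ are pairwise distinct and the $H_i$ are not all equal;*

(iii) *$z(\tau,H)\ne z(\tau',H)$ if $\tau\ne\tau'$.*

*Proof.* The admissible maps form the Polish space $\prod_j\mathcal C(T_j,O_j)$, where each factor has the uniform topology. We express (i) and (ii) by countably many open dense conditions.

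Fix $j$ and $m$, and require that $\varphi(\tau)+[\varepsilon_j/m,\varepsilon_j]u(\tau)$ miss $P$ for all $\tau\in T_j$. This condition is open by compactness. To prove density, take any $u$. For each $\tau\in T_j$, Definition 3.2 gives a suitable direction in $O_j$ as close to $u(\tau)$ as we wish. This direction remains suitable, and close to $u$, on a clopen neighborhood of $\tau$. A finite clopen partition subordinate to these neighborhoods gives the required approximation.

Next, fix rational hyperplanes $H_1,H_2,H_3$, not all equal, and disjoint compact open sets $V_1,V_2,V_3\subset T$ with $\varphi(V_i)\cap H_i=\varnothing$. There are countably many such choices. Require that the three points $z(\tau_i,H_i)$ be affinely independent for all $\tau_i\in V_i$. Again this condition is open.

For density, observe that on $V_i$
$$
u(\tau)=\pm\frac{z(\tau,H_i)-\varphi(\tau)}{\|z(\tau,H_i)-\varphi(\tau)\|}, \tag{3.1}
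$$
where the sign is locally constant and the denominator is bounded away from zero. Partition $V_i$ into finitely many clopen cells on which the sign is constant and $z(\cdot,H_i)$ has small oscillation. On each cell, replace $z(\tau,H_i)$ in (3.1) by a single nearby point $c\in H_i$. The new map is admissible and close to $u$, and all lines of that cell now pass through $c$.

It remains to choose these finitely many points so that every triple, with one point for each $V_i$, is affinely independent. The dependent triples form an algebraic subset of $H_1\times H_2\times H_3$. This subset is proper: if, say, $H_1\ne H_3$, take $c_1\in H_1\setminus H_3$, then $c_2\in H_2\setminus\{c_1\}$, and then $c_3\in H_3$ off the line through $c_1,c_2$. It is therefore nowhere dense, and an arbitrarily small perturbation of the chosen points suffices.

Baire's theorem gives (i) and (ii). Assertion (iii) follows from (ii) with $H_1=H_2=H$, any third parameter $\tau_3$, and a rational hyperplane $H_3\ne H$ missing $\varphi(\tau_3)$. $\square$

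THEOREM 3.4. *Let $n\ge2$, let $P\subset\mathbb R^n$ be nonempty and compact, and let $N\subset P$. Suppose that $P\setminus N$ is covered by countably many sets which are densely accessible in $P$. Then $N$ is the strict kernel of a nonempty compact set $M\subset\mathbb R^n$ if and only if $N$ is coanalytic.*

*In that case one can also arrange that $P\subset M$, that $N=M\setminus\operatorname{Acc}M$, and that $\partial B\subset M\subset B$ for some closed ball $B$.*

*Proof.* Necessity is Proposition 2.1(iii). Let $N$ be coanalytic, and let $D_j$ be the covering sets. We may assume there is at least one, since a point of $P$ of largest norm forms a densely accessible set.

Apply Theorem 1.3 to each $D_j\setminus N$. This gives $T$ and $\varphi$ as above, and a $G_\delta$ set $G\subset T$ with $\varphi(G)=P\setminus N$. Fix a complete compatible metric $\rho$ on $T$, and take $u$ from Lemma 3.3. We will surround $P$ with screens and open windows in them, so that the only free directions at points of $P$ are those of the segments $\sigma_\tau$, $\tau\in G$.

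*Step 1: screens.* For $k\ge1$, the grid of level $k$ consists of the hyperplanes on which some coordinate is an odd multiple of $4^{-k}/(2n)$. Grids of different levels have no hyperplane in common. Let $\Sigma_k$ be the set of points $z$ of this grid with
$$
4^{-k}\le\operatorname{dist}(z,P)\le2\cdot4^{-k}. \tag{3.2}
$$
The sets $\Sigma_k$ are compact and pairwise disjoint. A segment on which the distance to $P$ takes both extreme values in (3.2) has a subsegment of length at least $4^{-k}$ satisfying (3.2). The cubes of the grid have diameter $4^{-k}/\sqrt n$, so every such segment meets $\Sigma_k$.

Put $E_k=\Sigma_k\cap\bigcup_\tau\sigma_\tau$. By Lemma 3.3(iii), each $z\in E_k$ lies on exactly one $\sigma_\tau$. We call this $\tau$ the *label* of $z$. Only finitely many $j$ satisfy $\varepsilon_j\ge4^{-k}$, so the set
$$
\bigcup_j\{(\tau,t)\in T_j\times[0,\varepsilon_j]\mid\varphi(\tau)+tu(\tau)\in\Sigma_k\}
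$$
is compact. It maps continuously and bijectively onto $E_k$. Hence $E_k$ is compact and the label is continuous on it.

We claim that
$$
\text{collinear points }z^0\in E_k,\ z^1\in E_{k+1},\ z^2\in E_{k+2}\text{ have the same label.} \tag{3.3}
$$
They lie on three distinct rational hyperplanes, so by Lemma 3.3(ii) two of them have the same label $\tau$. The third then lies on the line $\varphi(\tau)+\mathbb Ru(\tau)$. It differs from $\varphi(\tau)$, since it is not in $P$. By Lemma 3.3(iii), its label is also $\tau$.

*Step 2: windows.* Choose a decreasing sequence $\eta_k\in(0,2^{-k})$ such that points of $E_{k+1}$ at distance at most $2\eta_k$ have labels at $\rho$-distance at most $2^{-k}$.

Let $\Lambda_k$ be the compact set of tuples $(x,d,z^0,z^1,z^2)$ with
$$
x\in P,\qquad d\in S^{n-1},\qquad z^i\in\Sigma_{k+i}\cap(x+[0,\infty)d)\quad(i=0,1,2).
$$
Call a tuple *exact* if $z^i\in E_{k+i}$ for all $i$. By compactness, there is $s_k>0$ with the following property: each tuple of $\Lambda_k$ satisfying $\operatorname{dist}(z^i,E_{k+i})<s_k$ for all $i$ is within $\eta_k$, in every component, of an exact tuple. Here the distance to the empty set is $+\infty$. Put
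$$
W_k=\{z\in\Sigma_k\mid\operatorname{dist}(z,E_k)<\min(s_1,\dots,s_k)\}.
$$
Neither Step 1 nor Step 2 depends on $G$.

*Step 3: the set.* Write $T\setminus G$ as an increasing union of closed sets $R_k$, and define
$$
Z_k=(\Sigma_k\setminus W_k)\cup\{z\in E_k\mid\text{the label of $z$ is in }R_k\},\qquad M_0=P\cup\bigcup_kZ_k. \tag{3.4}
$$
Each $Z_k$ is compact, so $M_0$ is compact by (3.2).

Near a point of $Z_k$, the set $M_0$ lies in finitely many hyperplanes of the grid of level $k$. Thus the direction of $(1,\dots,1)$ is free there. If $\tau\in G$, then $\sigma_\tau$ misses $P$, and it meets $\Sigma_k$ only at points of $E_k\subset W_k$ with label $\tau\notin R_k$. So $u(\tau)$ is free for $M_0$ at $\varphi(\tau)$. We have shown that $M_0\setminus N\subset\operatorname{Acc}M_0$.

*Step 4: no point of $N$ is accessible.* Let $d$ be free for $M_0$ at $x\in P$, so that $x+(0,\varepsilon]d$ misses $M_0$ for some $\varepsilon>0$. By Step 1, for all large $k$ this segment contains a point $y_k\in\Sigma_k$, and necessarily $y_k\in W_k$. Since $\operatorname{dist}(y_k,P)\to0$ and the segment misses $P$, we have $y_k\to x$.

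By Step 2, the tuple $(x,d,y_k,y_{k+1},y_{k+2})$ is within $\eta_k$ of an exact tuple $(x_k,d_k,z_k^0,z_k^1,z_k^2)$. By (3.3), the points $z_k^i$ have a common label $\tau_k$. In particular, $d_k=\pm u(\tau_k)$.

Both $z_k^1$ and $z_{k+1}^0$ belong to $E_{k+1}$ and lie within $\eta_k$ of $y_{k+1}$. Therefore $\rho(\tau_k,\tau_{k+1})\le2^{-k}$. It follows that $\tau_k$ converges to some $\tau\in T_j$, and $\tau_k\in T_j$ for large $k$. Write
$$
z_k^0=\varphi(\tau_k)+t_ku(\tau_k),\qquad0<t_k\le\varepsilon_j.
$$
Since $z_k^0\to x$, the point $x$ lies in $\sigma_\tau\cup\{\varphi(\tau)\}$. Lemma 3.3(i) gives $x=\varphi(\tau)$.

Suppose that $d_k=-u(\tau_k)$. Since $z_k^0\in x_k+[0,\infty)d_k$, we get $x_k=\varphi(\tau_k)+t_k'u(\tau_k)$ with $t_k'\ge t_k>0$. But $\|x_k-\varphi(\tau_k)\|\to0$, so for large $k$ this would put $x_k$ in $P\cap\sigma_{\tau_k}$, which is empty. Hence $d_k=u(\tau_k)$ for all large $k$, and $d=u(\tau)$.

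Consequently, for large $k$ the point $y_k$ lies on $\sigma_\tau$, so it belongs to $E_k$ and has label $\tau$. As $y_k\notin Z_k$, we have $\tau\notin R_k$ for all large $k$. Thus $\tau\in G$ and $x\in P\setminus N$.

This proves that $M_0\setminus\operatorname{Acc}M_0=N$, and Lemma 1.5 completes the proof. $\square$

COROLLARY 3.5. *Let $N\subset\mathbb R^n$, $n\ge2$, be nonempty and bounded. Assume one of the following:*

(i) *each point of $\operatorname{cl}N\setminus N$ is the vertex of a nonempty open cone which, near that point, misses $\operatorname{cl}N$;*

(ii) *$\operatorname{cl}N$ has $(n-1)$-dimensional Hausdorff measure zero.*

*Then $N$ is the strict kernel of a compact set if and only if it is coanalytic.*

*Proof.* Take $P=\operatorname{cl}N$. In case (i), let $O$ run through a countable base of $S^{n-1}$, and let $\varepsilon>0$ be rational. The set of $x\in P$ for which $x+(0,2\varepsilon)O$ misses $P$ is compact, because $(0,2\varepsilon)O$ is open. When nonempty, it is densely accessible. These sets cover $P\setminus N$.

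In case (ii), the radial projection from any $x\in P$ is locally Lipschitz on $P\setminus\{x\}$, so its image is null in $S^{n-1}$. Hence $P$ is densely accessible in itself. $\square$

*Remark 3.6.* Condition (i) holds if $N$ lies in a hyperplane or in the graph of a Lipschitz function of $n-1$ variables. It also holds if $\operatorname{int}K\subset N\subset K$ for a convex body $K$.

Davies [2] constructed a set of full measure in a square such that, through each of its points, there are lines in a dense set of directions which meet the set nowhere else. Its nonempty compact subsets are densely accessible in themselves. So there are compact plane sets of positive area all of whose coanalytic subsets are strict kernels.

If $N=\operatorname{sk}M$ with $M$ closed, then (1.2) shows that every point of $\operatorname{cl}N\setminus N$ has a free direction for $\operatorname{cl}N$. This necessary condition cannot replace the hypothesis of Theorem 3.4.

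*Example 3.7.* Let $\Delta\subset[0,1]$ be the middle-thirds Cantor set, let $A\subset\Delta$ be analytic and not Borel, and put
$$
P=\{(s,t)\mid-1\le s\le2,\ -1\le t\le\sqrt{\operatorname{dist}(s,\Delta)}\},\qquad N=P\setminus(A\times\{0\}).
$$
Then $N$ is coanalytic and dense in $P$.

An interval of length $h\le1$ contains a triadic interval of length at least $h/6$, whose midpoint is at distance at least $h/36$ from $\Delta$. Since $\sqrt h/h\to\infty$ as $h\downarrow0$, the only free direction for $P$ at a point of $\Delta\times\{0\}$ is $(0,1)$.

Suppose that $N=\operatorname{sk}M$ with $M$ closed. Then $P\subset M$. By (1.2), $A$ consists of those $s\in\Delta$ for which $(0,1)$ is free for $M$ at $(s,0)$ and $(s,t)\in M$ for some $t>0$. This is a Borel condition on $s$, a contradiction.

We do not obtain a description of all strict kernels in $\mathbb R^n$. The construction does, however, determine the complexity of having a nonempty one. Let $\mathcal K$ be the space of nonempty compact subsets of $\mathbb R^n$ with the Hausdorff metric.

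THEOREM 3.8. *For $n\ge2$, the family $\mathcal S=\{M\in\mathcal K\mid\operatorname{sk}M\ne\varnothing\}$ is $\mathbf\Sigma^1_2$, and every $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ is its preimage under a Borel map. In particular, $\mathcal S$ is not $\mathbf\Pi^1_2$.*

*Proof.* As in Proposition 2.1, relation (1.1) is Borel in $(M,y,a)$. So the relation $y\in\operatorname{sk}M$ is coanalytic, and $\mathcal S$ is $\mathbf\Sigma^1_2$.

Let $P$ be a Cantor set on a line in $\mathbb R^n$. It is densely accessible in itself. Any $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ can be written as
$$
I=\{\beta\mid(\beta,x)\notin A\text{ for some }x\in P\},
$$
with $A\subset2^{\mathbb N}\times P$ analytic. Put $T=P\times2^{\mathbb N}$, and let $\varphi:T\to P$ be the projection. By Theorem 1.3, there is a $G_\delta$ set $G\subset2^{\mathbb N}\times T$ whose sections satisfy $\varphi(G_\beta)=A_\beta$. Write its complement as an increasing union of compact sets $R_k$.

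Carry out Steps 1 and 2 of the proof of Theorem 3.4 once. For each $\beta$, form the set (3.4) using the sections $(R_k)_\beta$, and add a fixed large sphere. The resulting set $M_\beta$ has strict kernel $P\setminus A_\beta$. Hence $\beta\in I$ if and only if $M_\beta\in\mathcal S$.

The set $\{(\beta,z)\mid z\in M_\beta\}$ is compact, because the labels are continuous and the screens accumulate only on $P$. So $\beta\mapsto M_\beta$ is upper semicontinuous, and therefore Borel. $\square$

By Krasnosel'skii's theorem [7], a compact subset of $\mathbb R^n$ is star shaped as soon as any $n+1$ of its points are visible from a common point. The strict analogue fails even with countably many points.

COROLLARY 3.9. *For $n\ge2$, there is $M\in\mathcal K$ with $\operatorname{sk}M=\varnothing$ such that every countable subset of $M$ is strictly seen from a common point of $M$.*

*Proof.* The last property has the form "for every sequence there is a point satisfying a Borel condition". It therefore defines a $\mathbf\Pi^1_2$ subfamily of $\mathcal K$. This subfamily contains $\mathcal S$, and by Theorem 3.8 it cannot equal $\mathcal S$. $\square$

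## 4. Application: proper minima with two and three criteria

Let $Q\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and consider the problem of minimizing a map $F$, possibly set-valued, over a set $A$. A point $y\in F(A)$ is a Benson proper minimum if
$$
C(F(A)+Q-y)\cap(-Q)=\{0\}.
$$
The weaker notion of Borwein uses $T_B(F(A)+Q,y)$ in place of the generated cone. By [3, Corollary 3.4], the two notions agree at the points of
$$
\mathcal R(F,A)=F(A)\cap\operatorname{sk}(F(A)+Q).
$$
The nature of this set changes between two and three criteria, even for smooth single-valued data.

THEOREM 4.1. (i) *If $m=2$ and $F(A)$ is nonempty and compact, then $\mathcal R(F,A)$ is Borel.*

(ii) *Let $m\ge3$, and let $X$ be the kernel of a linear functional which is positive on $Q\setminus\{0\}$. Let $N\subset X$ be a coanalytic set satisfying the hypothesis of Theorem 3.4 in $X$, for instance any coanalytic subset of a segment. Then there are a closed ball $A\subset X$ and a $C^\infty$ map $F:X\to\mathbb R^m$ such that every point of $F(A)$ is a Benson, hence Borwein, proper minimum and*
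$$
\mathcal R(F,A)=N.
$$

*Proof.* (i) The set $F(A)+Q$ is closed. It is connected, because any two translates of $Q$ meet. Apply Theorem 2.2.

(ii) Fix $e\in\operatorname{int}Q$. Then
$$
Q=\{v+te\mid v\in X,\ t\ge g(v)\},
$$
where $g$ is finite, sublinear, and positive off the origin. Hence $g(v)\ge c\|v\|$ for some $c>0$.

Theorem 3.4 gives a compact set $M$ and a closed ball $A$ in $X$ with
$$
\partial A\subset M\subset A,\qquad N=\operatorname{sk}M=M\setminus\operatorname{Acc}M,
$$
where boundary and accessibility are taken in $X$. Choose a nonnegative $C^\infty$ function $f$ on $X$ with zero set $M$, scaled to be $(c/2)$-Lipschitz on $A$. Put $F(x)=x+f(x)e$ and $U=F(A)+Q$. Every point $v+te$ of $U$ has $t\ge0$, and the Lipschitz bound gives
$$
x+te\in U\iff t\ge f(x),\qquad x\in A. \tag{4.1}
$$

We first check properness. If $x\in A$ and $v+te\in U-F(x)$, then for some $a\in A$,
$$
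t\ge f(a)-f(x)+g(v-a+x)\ge-\tfrac c2\|a-x\|+c\|v-a+x\|\ge-\tfrac c2\|v\|.
$$
The inequality $t\ge-\frac c2\|v\|$ persists on $C(U-F(x))$. On $-Q$ we have $t\le-c\|v\|$. So the two cones meet only at $0$.

It remains to decide when $F(x)\in\operatorname{sk}U$. Note that $F(x)=x$ on $M$.

Let $x\in N$ and $w=v+te\in U$. Since $x$ has no free direction for $M$, there are $\lambda_k\downarrow0$ with $x+\lambda_k(v-x)\in M$. As $t\ge0$, (4.1) gives $x+\lambda_k(w-x)\in U$. Thus $x\in\operatorname{sk}U$.

Let $x\in M\setminus N$. For some $a\in M$, the points $x+\lambda(a-x)$ lie in $A\setminus M$ for all small $\lambda>0$. By (4.1) they are outside $U$, so $x\notin\operatorname{sk}U$.

Finally, let $x\in A\setminus M$, so that $x\in\operatorname{int}A$ and $f(x)>0$. If $F(x)$ strictly sees $a\in\partial A$ in $U$, then (4.1) gives
$$
f(x+\lambda(a-x))\le(1-\lambda)f(x)
$$
for arbitrarily small $\lambda>0$. Hence $\langle\nabla f(x),a-x\rangle\le-f(x)<0$. This cannot hold at both ends of a chord of $A$ through $x$, so $F(x)\notin\operatorname{sk}U$. $\square$

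*Remark 4.2.* For $m=3$ and non-Borel $N$, the set $U$ above is closed and connected and has a non-Borel strict kernel. So Theorem 2.2 does not extend to $\mathbb R^3$. On the other hand, the equality $T_B(U,y)=C(U-y)$, which is all that the proof of [3, Corollary 3.4] uses, holds on a $G_\delta$ set for every closed $U$ by Proposition 2.1.
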